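\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\RD}{RD}
\DeclareMathOperator{\UF}{UF}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remarks}{Remarks}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{The price of uniqueness for regression medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression median is expected to be both robust and unique. We determine how much robustness and depth are lost when a single fit is assigned to every distribution, either continuously or equivariantly. The setting is linear regression with $p\ge2$ coefficients and distributions that give no mass to hyperplanes.

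Robustness is measured by a design-free breakdown point. This is the contamination of a normal linear model up to which the fitted values stay within a bounded number of error standard deviations of the truth on a fixed share of the clean design, with constants that do not depend on the design. Fits of maximal regression depth (RD) reach $1/3$ and least median of squares fits reach $1/2$, however ties are broken. We prove that no continuous rule and no equivariant rule exceeds $1/(p+1)$, and we construct a continuous equivariant rule that attains this value. Above this level every estimator, at every sample size, either fails to be robust or fails to concentrate at some distribution.

In terms of depth, the best equivariant rule multiplies the least deficit $1-2\RD$ by a worst-case factor of exactly $p-1$. For continuous rules the factor lies between $p-1$ and $p$, up to an arbitrarily small additive term. All lower bounds use smooth positive densities. They hold in the model with an intercept, except that those for equivariant rules with even $p$ use a model without one.

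\medskip
\noindent\textbf{Key words and phrases:} uniqueness, regression depth, regression median, breakdown point, continuous selection, equivariance.

\medskip
\noindent\textbf{Running title:} The price of uniqueness.
\end{abstract}

\section{Introduction}

In one dimension, uniqueness of the median is a matter of convention. The medians form an interval, and its midpoint is as deep and as robust as any other median. Tukey's location median behaves in the same way because its depth regions are convex.

Regression is different. Consider the model
\begin{equation}\label{model}
y=x\tp\beta+\text{error},\qquad x,\beta\in\R^p,\quad p\ge2,
\end{equation}
which has an intercept when $x=(1,w\tp)\tp$. Medians for (\ref{model}) are obtained by maximizing the regression depth (RD) of Rousseeuw and Hubert (1999) (RH99) \cite{RH} or the projection regression depth (PRD) of Zuo (2021) \cite{Z21}, which builds on Maronna and Yohai (1993) \cite{MY}. Mizera and Volauf (2002) \cite{MV} and Van Aelst et al.\ (2002) \cite{VRHS} observed that an average of deepest RD fits need not be deepest. Zuo (2019) (Z19) \cite{Z19} gave concrete examples, argued that inference requires a unique median, and recommended PRD as combining uniqueness with a high breakdown point.

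This suggests a question that does not refer to any one depth. Can some better tie-breaking rule, or some better depth, deliver uniqueness at no cost? If not, what is the least cost?

An arbitrary choice among the maximizers is always available, so uniqueness matters through its consequences. The unique maximizer of an invariant depth is \emph{equivariant}. The unique maximizer of a continuous depth, if it stays locally bounded, is \emph{continuous} in the distribution. We therefore study all rules that have one of these two properties.

We use two measures of quality, both defined in Section 2. The design-free breakdown point judges a fit by its fitted values on the clean design, uniformly over designs. The depth deficit is $H=1-2\RD$. The table gives the best values in each class of rules, over distributions that give no mass to hyperplanes, with or without an intercept (Proposition \ref{prop:sets}, Theorems \ref{thm:bp} and \ref{thm:depth}).

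\begin{center}
\begin{tabular}{lcc}
\hline
 & design-free & worst deficit when some fit\\
class of rules & breakdown point & has deficit at most $\delta\le 1/(p+1)$\\
\hline
unrestricted & at least $1/2$ & at most $\delta$\\
equivariant & $1/(p+1)$ & $(p-1)\delta$\\
continuous & $1/(p+1)$ & between $(p-1)\delta$ and $p\delta$\\
\hline
\end{tabular}
\end{center}

In particular, every continuous or equivariant rule sometimes returns a fit of depth at most about $1/(p+1)$ when a fit of depth $\frac12-\frac1{2(p+1)}$ exists. Theorem \ref{thm:sample} extends the impossibility to arbitrary estimators, with concentration of the sampling distribution in place of continuity. Corollary \ref{cor} shows that sufficient design-free robustness forces non-uniqueness. It applies to PRD when $p\ge4$, so the uniqueness asserted in Z19 does not hold in that generality.

Several earlier results are related. Hettmansperger and Sheather (1992) \cite{HS} exhibited the instability of least median of squares. Ellis (1991, 1998) \cite{E91,E98} used algebraic topology to show that plane-fitting methods must have singularities. For least squares these occur only at collinear data. On our class of distributions continuous rules do exist, and the issue is how good they can be. Symmetry arguments for breakdown bounds are classical; see Davies and Gather (2005) \cite{DG}. The idea of applying a fixed point theorem to a family of distributions comes from work on replicable learning by Chase, Moran and Yehudayoff (2023) \cite{CMY} and Dixon et al.\ (2023) \cite{DPVV}. Amenta et al.\ (2000) \cite{ABET} and Mizera (2002) \cite{M} proved topologically that a fit of depth $1/(p+1)$ always exists. Our optimal equivariant rule refines their approach.

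Section 2 introduces the medians and the two measures of quality. Section 3 gives examples. Section 4 proves the general results, and Section 5 discusses their scope.

\section{Regression medians and fitting rules}

Write $z=(y,x\tp)\tp$ and $r(\beta)=y-x\tp\beta$. Let $\cP$ be the set of distributions of $z$ that satisfy
\[
\textbf{(A)}\qquad P(\gamma\tp z=0)=0\quad\text{for every nonzero }\gamma\in\R^{p+1}.
\]
Let $\cP_1\subset\cP$ consist of the distributions for which $x=(1,w\tp)\tp$ and $(y,w)$ has an everywhere positive $C^\infty$ density. Convergence in $\cP$ means weak convergence unless total variation is mentioned.

\subsection{Median induced from regression depth}

The depth of RH99 is $\RD(\beta;P)=\inf_{v\ne0}P(r(\beta)\,x\tp v\le0)$. For $P\in\cP$ and $v\neq0$ put
\[
h(\beta,v;P)=E_P[\sgn r(\beta)\,\sgn(x\tp v)],\qquad H(\beta;P)=\sup_{v\ne0}h(\beta,v;P).
\]
Then $H=1-2\RD$, and $0\le H\le1$ because $h$ is odd in $v$. We call $H$ the \emph{depth deficit} and write $H^*(P)=\inf_\beta H(\beta;P)$. The RD medians are the minimizers of $H$. The argument $P$ is often suppressed.

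Let $d=\beta'-\beta\ne0$ and $W=\{\sgn r(\beta)\ne\sgn r(\beta')\}$. Since $r(\beta)-r(\beta')=x\tp d$,
\begin{equation}\label{wedge}
h(\beta,v)-h(\beta',v)=2E[1_W\sgn(x\tp d)\sgn(x\tp v)].
\end{equation}
Taking $v=d$ gives
\begin{equation}\label{mono}
0\le 2P(W)=h(\beta,d)-h(\beta',d)\le H(\beta)+H(\beta').
\end{equation}

\begin{lemma}\label{lem:cont}
The functions $h$ and $H$ are jointly continuous in all their arguments, for $v\ne0$ and $P\in\cP$. If $P_n\to P$ in $\cP$ and $\|\beta_n\|\to\infty$, then $h(\beta_n,-\beta_n;P_n)\to1$, and $P_n(|r(\beta_n)|\le K)\to0$ for every $K$.
\end{lemma}

\begin{proof}
By (A) and the continuous mapping theorem, $E_P[\sgn(\gamma\tp z)\sgn(\tilde\gamma\tp z)]$ is jointly continuous in $P\in\cP$ and nonzero $\gamma,\tilde\gamma$. This gives the continuity of $h$, and that of $H$ as a maximum over the unit sphere. For the rest, pass to a subsequence along which $\beta_n/\|\beta_n\|\to v$. Then $(r(\beta_n),-x\tp\beta_n)/\|\beta_n\|$ converges in distribution to $(-x\tp v,-x\tp v)$, and $x\tp v\ne0$ almost surely.
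\end{proof}

Hence $H^*(P)$ is attained. It satisfies $H^*(P)\le(p-1)/(p+1)$ by \cite{ABET,M}. This bound also follows from Lemmas \ref{lem:bal} and \ref{lem:exist} below, whose proofs do not assume it.

\subsection{Two other medians}

The PRD medians are the minimizers of the unfitness
\[
\UF(\beta;P)=\sup_{\|v\|=1}\big|\Med\big(r(\beta)/x\tp v\big)\big|,
\]
where $\Med$ is the quantile $\inf\{u:F(u)\ge1/2\}$. We omit the scale factor used in Z19, which does not affect the minimizers. For a unit vector $v$ we have $h(\beta+uv,v)=1-2P(r(\beta)/x\tp v\le u)$. Applying this to $v$ and to $-v$ gives
\begin{equation}\label{uf}
\begin{aligned}
\UF(\beta)>u>0&\ \Longrightarrow\ h(\beta+\gamma,\gamma)\ge0\ \text{ for some $\gamma$ with }\|\gamma\|=u,\\
h(\beta+\gamma,\gamma)>0&\ \Longrightarrow\ \UF(\beta)>\|\gamma\|.
\end{aligned}
\end{equation}
The least median of squares (LMS) fits of Rousseeuw (1984) \cite{R84} are the minimizers of $\Med|r(\beta)|$.

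\subsection{Fitting rules and the design-free breakdown point}

A \emph{rule} is a map $T:\cP\to\R^p$. It is \emph{equivariant} if
\begin{equation}\label{equi}
T(F_{(ay+x\tp\gamma,\;A\tp x)})=A^{-1}\big(aT(F_{(y,x)})+\gamma\big)
\end{equation}
for all $a\ne0$, $\gamma\in\R^p$ and nonsingular $A$, where $F_{(y,x)}$ is the distribution of $(y,x)$. The function $h$ is invariant under these transformations, with $\beta$ sent to $A^{-1}(a\beta+\gamma)$ and $v$ to $aA^{-1}v$.

We call $T$ \emph{continuous} if its restriction to $\cP_1$ is continuous in total variation. This mild requirement is all that the lower bounds need. The continuous rules we construct are weakly continuous on all of $\cP$.

A \emph{normal model} with parameters $(\beta_0,\sigma)$ is a distribution $N\in\cP$ under which $y=x\tp\beta_0+\sigma e$, where $\sigma>0$ and $e$ is standard normal and independent of $x$. Its design, the distribution of $x$, is otherwise arbitrary. We write $P\ge(1-\alpha)N$ when $P=(1-\alpha)N+\alpha Q$ for some distribution $Q$.

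\begin{definition}
Let $M(P)\subset\R^p$ be a set of fits for each $P\in\cP$. We say that $M$ \emph{tolerates} $\alpha\in(0,1)$ if there are $C<\infty$ and $\kappa>0$ such that
\begin{equation}\label{tol}
N\big(|x\tp(\beta-\beta_0)|\le C\sigma\big)\ge\kappa
\end{equation}
for every normal model $N$, every $P\in\cP$ with $P\ge(1-\alpha)N$, and every $\beta\in M(P)$. For a rule we take $M(P)=\{T(P)\}$. The \emph{design-free breakdown point} is the supremum of the tolerated $\alpha$, or $0$ if there are none.
\end{definition}

The constant $C$ may be huge and $\kappa$ tiny, and both may depend on $p$ and $\alpha$. They may not depend on the design. No accuracy is demanded of coefficients that the design barely identifies.

Let $\psi(u)=2\Phi(|u|)-1$, where $\Phi$ is the standard normal distribution function. Conditioning on $x$ shows that $H(\beta_0;N)=0$ and that, for $\beta\ne\beta_0$,
\begin{equation}\label{normal}
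H(\beta;N)=h(\beta,\beta_0-\beta;N)=E_N\,\psi\big(x\tp(\beta-\beta_0)/\sigma\big).
\end{equation}
If $P\ge(1-\alpha)N$, then
\begin{equation}\label{contam}
|h(\beta,v;P)-(1-\alpha)h(\beta,v;N)|\le\alpha,\qquad\text{and so}\quad H(\beta_0;P)\le\alpha.
\end{equation}

As sets, the three medians are robust in this sense in every dimension. The arguments for RD and LMS are the usual ones (Van Aelst and Rousseeuw (2000) \cite{VR}, and \cite{R84}).

\begin{proposition}\label{prop:sets}
(i) The RD medians tolerate every $\alpha<1/3$. (ii) The LMS fits tolerate every $\alpha<1/2$. (iii) The PRD medians tolerate every $\alpha<1/4$.
\end{proposition}

\begin{proof}
All three sets are regression and scale equivariant, so we take $\beta_0=0$ and $\sigma=1$.

(i) An RD median $\beta$ has $H(\beta;P)\le\alpha$. By (\ref{normal}) and (\ref{contam}), $E_N\psi(x\tp\beta)\le2\alpha/(1-\alpha)<1$. Markov's inequality gives $N(|x\tp\beta|>C)\le2\alpha/((1-\alpha)\psi(C))$, which is below $1$ for large $C$.

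(ii) Choose $K$ with $(1-\alpha)\psi(K)\ge1/2$. An LMS fit satisfies $P(|r(\beta)|\le K)\ge1/2$, so $N(|r(\beta)|\le K)\ge(1/2-\alpha)/(1-\alpha)=:2\kappa$. Take $C=K+K'$, where $1-\psi(K')\le\kappa$.

(iii) Put $a=\alpha/(1-\alpha)$. By (\ref{normal}) and (\ref{contam}), $h(\gamma,\gamma;P)\ge0$ implies $E_N\psi(x\tp\gamma)\le a<1$. The set of such $\gamma$ is bounded by Lemma \ref{lem:cont}. Thus (\ref{uf}) shows that $\UF(0)<\infty$ and that there is a $\gamma$ with $\|\gamma\|=\UF(0)/2$ and $E_N\psi(x\tp\gamma)\le a$. (Take $\gamma=0$ if $\UF(0)=0$.)

Suppose that $N(|x\tp\beta|\le6K)<\kappa<1$, so that $\beta\neq0$. Choose the sign in $d=\pm2\gamma-\beta/2$ so that $\|d\|>2\|\gamma\|$. If $|x\tp\beta|>6K$, $|x\tp\gamma|\le K$ and $|e|\le K$, then $r(\beta+d)$ and $x\tp d$ both have the sign of $-x\tp\beta$. Therefore
\[
h(\beta+d,d;P)\ge(1-\alpha)\big[1-2\kappa-2a/\psi(K)-2(1-\psi(K))\big]-\alpha .
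\]
The right side tends to $1-4\alpha>0$ as $K\to\infty$ and $\kappa\to0$. Fix $K$ and $\kappa$ that make it positive. Then $\UF(\beta)>\|d\|>\UF(0)$ by (\ref{uf}), and $\beta$ is not a PRD median.
\end{proof}

\section{Examples}

In the three-point example of Z19, averaging the deepest lines lowers the depth from $2/3$ to $1/3$. With two or more covariates it can remove all of the depth.

\begin{example}[The average of the deepest fits can have depth zero]
Let $p\ge3$, let $e_1,\dots,e_p$ be the coordinate vectors, and let $\mathbf 1$ be their sum. Take the $n=3p$ observations
\[
x=s\mathbf 1+(1-ps)e_i,\qquad y=s,\qquad i=1,\dots,p,\quad s\in\{0,-1,-2\}.
\]
The coordinates of $x$ sum to one, so this is a reparametrized model with an intercept. The data lie on $p$ legs that descend from a common apex, as in a tripod. On leg $i$ the residual is $s(1-\mathbf 1\tp\beta)-(1-ps)\beta_i$.

If $\mathbf 1\tp\beta\ne1$, each leg has at most one zero residual. With $v=e_1-\beta$ we have $x\tp v=r(\beta)$ on all legs but the first. Hence $n\RD(\beta)\le3+(p-1)<3(p-1)$.

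If $\mathbf 1\tp\beta=1$, then $n\RD(\beta)=3\,\#\{i:\beta_i=0\}$. Indeed, the zero residuals are counted for every $v$, and $v$ can be chosen so that nothing else is. Take $v=-\mathbf 1$ if no $\beta_i$ is negative. Otherwise take $v$ with $\mathbf 1\tp v=0$ and $\sgn v_i=-\sgn\beta_i$.

So the deepest fits are exactly $e_1,\dots,e_p$, each of depth $1-1/p$. Their average is the horizontal hyperplane $y=1/p$. It passes above all the data and has depth $0$.
\end{example}

The next configurations will defeat every continuous or equivariant substitute for averaging.

\begin{example}[Anchors]\label{ex:anchors}
Call $z_j=(y_j,x_j\tp)\tp$, $j=0,\dots,p$, a set of \emph{anchors} if the $x_j$ span $\R^p$ and there are nonzero numbers $c_j$ with $\sum c_jx_j=0$ and $\sum c_jy_j=1$. Then
\[
b_j(\beta)=c_j(y_j-x_j\tp\beta),\qquad j=0,\dots,p,
\]
defines an affine bijection from $\R^p$ onto $\{b:\sum b_j=1\}$. Let $\beta^{(k)}$ be the fit with $b_k=1$ and all other $b_j=0$. It passes through every anchor except the $k$th. We use three such sets.
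\begin{itemize}
\item[(a)] \emph{With an intercept.} Let $w_1,\dots,w_p$ be the vertices of a simplex in $\R^{p-1}$ and $w_0$ its centroid. Put $y_0=1$ and $y_j=0$ for $j\ge1$. Here $c_0=1$ and $c_j=-1/p$ for $j\ge1$. For $p=2$ this is the three-point configuration of Z19.
\item[(b)] \emph{Symmetric, without an intercept.} Let the $x_j$ be the vertices of a regular simplex centered at $0$ in $\R^p$, and put $y_j=1$. Here $c_j=1/(p+1)$.
\item[(c)] \emph{Symmetric, with an intercept, for $p=2q+1$.} Let $u_0,\dots,u_q$ be the vertices of a regular simplex centered at $0$ in $\R^q$. Take the points with $w=(u_l,0)$, $y=1$ and the points with $w=(0,u_l)$, $y=-1$. Here $c_j=y_j/(p+1)$.
\end{itemize}
In (b) and (c), the fit $\beta=0$ has $b_j=1/(p+1)$ for all $j$ and misses every anchor.
\end{example}

\section{The price of uniqueness}

\subsection{A family of test distributions}

We move the data continuously so that any proper subset of the fits $\beta^{(k)}$ can be spoiled while the others remain good. A rule that follows the good fits continuously must at some point pass between all of them, and there it fits almost nothing.

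Fix a set of anchors from Example \ref{ex:anchors}. Let $\Delta=\{t\in[0,1]^{p+1}:\sum t_j=1\}$ and
\[
\lambda_j(t)=\max\{0,\,1-(p+1)t_j\}.
\]
Then $\lambda_j(t)=1$ when $t_j=0$, and for every $t$ there is a $k$ with $\lambda_k(t)=0$.

Let $I$ be uniform on $\{0,\dots,p\}$, let $\xi_0,\dots,\xi_p$ be uniform on $[-\frac12,\frac12]$, and let $\zeta$ be standard normal. Let $G$ be standard normal in $\R^p$ in case (b), and in $\{0\}\times\R^{p-1}$ in cases (a) and (c). All these variables are independent. For $\eta>0$ let $P_t$ be the distribution of
\begin{equation}\label{family}
z=z_I+\sum_{j=0}^p\lambda_j(t)\,\xi_j\,(z_j-z_I)+(\eta\zeta,\ \eta^2G\tp)\tp .
\end{equation}
This is a Gaussian convolution of a compactly supported distribution. So $P_t\in\cP_1$ in cases (a) and (c), and $P_t$ has a positive smooth density on $\R^{p+1}$ in case (b). By Scheff\'e's lemma, $t\mapsto P_t$ is continuous in total variation.

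Put $\tau=1/(4(p+1))$ and define the set of \emph{bad fits}
\[
B(t)=\{\beta: b_j(\beta)\ge\tau\text{ for all }j\}\ \cup\ \bigcup_{j:\,t_j=0}\{\beta:b_j(\beta)\ge\tau\}.
\]

\begin{lemma}\label{lem:family}
Let $1/(p+1)<\alpha<1$, $0<C<\infty$ and $0<\kappa<1$. For all sufficiently small $\eta$ there is a $\sigma\in(0,\eta)$ with the following property. For every $t\in\Delta$ there are $k=k(t)$ and a normal model $N_t$ with parameters $(\beta^{(k)},\sigma)$ such that $P_t\ge(1-\alpha)N_t$ and
\begin{equation}\label{miss}
N_t\big(|x\tp(\beta-\beta^{(k)})|\le C\sigma\big)<\kappa\qquad\text{for all }\beta\in B(t).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The clean part.} Since $1-\alpha<p/(p+1)$, we can fix $g\in(0,1)$ and $K$ such that
\[
\frac{p}{p+1}\,\Pr(\|G\|\le K)\,g>1-\alpha .
\]
Put $\sigma=g\eta$ and $D=\max_j\|\beta^{(j)}\|$. Choose $k$ with $\lambda_k(t)=0$ and let $\mathcal E=\{I\ne k,\ \|G\|\le K\}$. Let $N_t$ be the normal model with parameters $(\beta^{(k)},\sigma)$ whose design is the distribution of $x$ given $\mathcal E$. It satisfies (A) because this design is dominated by that of $P_t$.

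The vector $x$ is a function of $(I,\xi,G)$. On $\mathcal E$, every anchor that enters (\ref{family}) has zero residual at $\beta^{(k)}$. Given $(I,\xi,G)$, the residual $r(\beta^{(k)})$ is therefore normal with variance $\eta^2$ and mean $\mu=-\eta^2G\tp\beta^{(k)}$, and $|\mu|\le\eta^2KD$. Write $\varphi_s$ for the centered normal density with standard deviation $s$. Minimizing a quadratic in $u$ gives
\[
\frac{\varphi_\eta(u-\mu)}{\varphi_\sigma(u)}\ \ge\ g\exp\Big(-\frac{\mu^2}{2\eta^2(1-g^2)}\Big)\ \ge\ g\exp\Big(-\frac{\eta^2K^2D^2}{2(1-g^2)}\Big)=:g_\eta .
\]
Hence $P_t\ge\Pr(\mathcal E)\,g_\eta N_t$ as measures. Since $g_\eta\to g$, we get $P_t\ge(1-\alpha)N_t$ for small $\eta$, uniformly in $t$.

\emph{Bad fits miss the data.} Let $\beta\in B(t)$ and $r_j=y_j-x_j\tp\beta$. Given $I=i$,
\[
r(\beta)=r_i+\sum_j\lambda_j(t)(r_j-r_i)\,\xi_j+s\zeta',
\]
where $s\zeta'=\eta\zeta-\eta^2G\tp\beta$, $s>0$, and $\zeta'$ is standard normal. The $p+2$ variables $\xi_0,\dots,\xi_p,\zeta'$ are independent and centered, and their densities and variances are at most $1$. Let $\omega$ be the largest absolute value of their coefficients, and put $\ell=\tau/(2\max_j|c_j|)$. We claim that
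\[
\max(|r_i|,\omega)\ge\ell .
\]
If all $b_j(\beta)\ge\tau$, then $|r_i|\ge2\ell$. Otherwise some $j$ has $\lambda_j(t)=1$ and $|r_j|\ge2\ell$, so $|r_i|\ge\ell$ or $|r_j-r_i|\ge\ell$. This proves the claim.

Put $u=(C+1)\eta$, and take $\eta$ so small that $\sqrt u<\ell$ and $u<\ell/2$. If $\omega\ge\sqrt u$, the conditional density of $r(\beta)$ is at most $1/\omega$, so $\Pr(|r(\beta)|\le u\mid I=i)\le2\sqrt u$. If $\omega<\sqrt u$, then $|r_i|\ge\ell$, and Chebyshev's inequality bounds the same probability by $4(p+2)u/\ell^2$. Thus $P_t(|r(\beta)|\le u)\to0$ as $\eta\to0$, uniformly in $t$ and $\beta\in B(t)$.

Finally, $e$ is independent of $x$ under $N_t$, and $|e|\le1$ has probability $\psi(1)$. So
\[
\psi(1)\,N_t\big(|x\tp(\beta-\beta^{(k)})|\le C\sigma\big)\le N_t(|r(\beta)|\le u)\le\frac{P_t(|r(\beta)|\le u)}{1-\alpha},
\]
and (\ref{miss}) follows.
\end{proof}

We will also dilute $P_t$ with pure noise. Let $N^\nu$ be the normal model with parameters $(0,\nu)$ in which $x$ is standard normal in case (b), and $w$ is standard normal in cases (a) and (c). For $0<m\le1$ put
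\[
R_t=mP_t+(1-m)N^\nu .
\]

\begin{lemma}\label{lem:kkm}
(i) There is a $\rho>0$, depending only on the anchors, with the following property. Let $\theta:\Delta\to\R^p$ be a map such that each $t$ has a neighborhood on which $\|\theta(\cdot)-\theta(t)\|\le2\rho$. Then for some $t$ the closed ball of radius $\rho$ about $\theta(t)$ lies in $B(t)$.

(ii) Let $T$ be continuous and use anchors (a), or let $T$ be equivariant and use anchors (b) or (c). Then for all $\eta$, $\nu$ and $m$ there is a $t$ with $T(R_t)\in B(t)$.
\end{lemma}

\begin{proof}
(i) Choose $\rho$ so that moving $\beta$ by at most $\rho$ changes each $b_j(\beta)$ by at most $\tau$. For each $t$ choose an index $j(t)$ that maximizes $b_j(\theta(t))$. Since the $b_j$ sum to one, $b_{j(t)}(\theta(t))\ge4\tau$. If $t_{j(t)}=0$ for some $t$, then $b_{j(t)}\ge3\tau$ on the ball about $\theta(t)$, and we are done.

Otherwise let $F_j$ be the closure of $\{t:j(t)=j\}$. Every $t\in\Delta$ then lies in some $F_j$ with $t_j>0$. By the Knaster--Kuratowski--Mazurkiewicz theorem \cite{KKM}, closed sets $F_0,\dots,F_p\subset\Delta$ with this property have a common point $t$. For each $j$, the given neighborhood of $t$ contains a point $t'$ with $j(t')=j$. Hence $b_j(\theta(t))\ge4\tau-2\tau$ for every $j$, and all $b_j\ge\tau$ on the ball.

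(ii) If $T$ is continuous, apply (i) to $\theta(t)=T(R_t)$.

If $T$ is equivariant, let $t$ be the centroid of $\Delta$, where all $\lambda_j$ vanish. In case (b), $R_t$ is invariant under the symmetries of the regular simplex acting on $x$. Their only common fixed vector is $0$, so $T(R_t)=0$. In case (c), the same argument in each factor $\R^q$ makes all slopes zero. Invariance under the map that exchanges the two factors and changes the sign of $y$ makes the intercept zero. In both cases $T(R_t)=0\in B(t)$.
\end{proof}

\subsection{The price in robustness}

\begin{theorem}\label{thm:bp}
Let $p\ge2$.
\begin{itemize}
\item[(i)] No continuous rule and no equivariant rule tolerates any $\alpha>1/(p+1)$. For continuous rules, and for equivariant rules when $p$ is odd, this remains true if (\ref{tol}) is required only for $P\in\cP_1$.
\item[(ii)] There is an equivariant rule, weakly continuous on $\cP$, that tolerates every $\alpha<1/(p+1)$.
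\end{itemize}
\end{theorem}

For the proof of (ii) we need two facts about averages.

\begin{lemma}\label{lem:avg}
(i) If $L\subset\R^p$, $\beta\in\conv L$ and $d\ne0$, then for some $s\ge0$ the point $\beta+sd$ is a convex combination of at most $p$ points of $L$.

(ii) Let $F(\beta;P)$ and $c(P)$ be continuous on $\R^p\times\cP$ and on $\cP$, with $c(P)>\inf_\beta F(\beta;P)$. Put $L(P)=\{\beta:F(\beta;P)\le c(P)\}$. Assume that every sequence $\beta_n\in L(P_n)$ with $P_n\to P$ in $\cP$ is bounded. Then
\begin{equation}\label{avg}
T(P)=\frac{\int\beta\,(c(P)-F(\beta;P))_+\,d\beta}{\int(c(P)-F(\beta;P))_+\,d\beta}
\end{equation}
is weakly continuous on $\cP$, and $T(P)\in\conv L(P)$.
\end{lemma}

\begin{proof}
(i) By Carath\'eodory's theorem, $\beta$ lies in a simplex with at most $p+1$ vertices in $L$. If it has $p+1$ vertices, follow the ray to its boundary.

(ii) The denominator is positive. Along a convergent sequence $P_n$ the weights vanish outside a fixed compact set and converge uniformly on it. This gives continuity. Moreover $T(P)$ is the mean of a distribution on the compact set $L(P)$.
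\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bp}]
(i) Given $\alpha$, $C$ and $\kappa$, choose $\eta$ by Lemma \ref{lem:family}. Lemma \ref{lem:kkm}(ii) with $m=1$ gives a $t$ with $T(P_t)\in B(t)$. Then (\ref{miss}) contradicts (\ref{tol}).

(ii) Let $\chi(u)=u^2/(1+u^2)$. Following Rousseeuw and Yohai (1984) \cite{RY}, define the residual scale $S(\beta;P)>0$ by
\[
E_P\,\chi\big(r(\beta)/S\big)=\frac1{p+1}.
\]
The left side is jointly continuous in $(\beta,S,P)$, and by (A) it decreases strictly from $1$ to $0$ as $S$ grows. So $S(\beta;P)$ is well defined and jointly continuous. By Lemma \ref{lem:cont}, $S(\beta_n;P_n)\to\infty$ whenever $P_n\to P$ and $\|\beta_n\|\to\infty$. Hence $S^*(P)=\min_\beta S(\beta;P)$ is positive and continuous.

Define $T$ by (\ref{avg}) with $F=S$ and $c=2S^*$. It is weakly continuous by Lemma \ref{lem:avg}. It is equivariant because the transformations in (\ref{equi}) multiply both $S$ and Lebesgue measure by constants.

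Let $\alpha<1/(p+1)$ and $P\ge(1-\alpha)N$. Choose $C_1$ with $(1-\alpha)E\chi(e/C_1)+\alpha\le1/(p+1)$. Then $S^*(P)\le S(\beta_0;P)\le C_1\sigma$. By Markov's inequality, every $\beta\in L(P)$ satisfies
\[
N\big(|r(\beta)|>2KC_1\sigma\big)\le\frac{P\big(|r(\beta)|>K\,S(\beta;P)\big)}{1-\alpha}\le\frac1{(1-\alpha)(p+1)\chi(K)} .
\]
We may assume $T(P)\neq\beta_0$. Lemma \ref{lem:avg}(i) with $d=T(P)-\beta_0$ places $T(P)$ on the segment from $\beta_0$ to a convex combination of $\beta_1,\dots,\beta_p\in L(P)$. Thus, under $N$,
\[
|x\tp(T(P)-\beta_0)|\le\max_{1\le j\le p}|x\tp(\beta_j-\beta_0)|\le\max_{1\le j\le p}|r(\beta_j)|+\sigma|e| .
\]
It follows that
\[
N\big(|x\tp(T(P)-\beta_0)|>(2C_1+1)K\sigma\big)\le\frac{p}{(1-\alpha)(p+1)\chi(K)}+1-\psi(K).
\]
Since $(1-\alpha)(p+1)>p$, the right side is below $1$ for some $K$ that depends only on $p$ and $\alpha$.
\end{proof}

One might hope to escape the bound by using a discontinuous or randomized estimator. The next result shows that such an estimator must then fail to concentrate, however large the sample.

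\begin{theorem}\label{thm:sample}
Let $p\ge2$. There is a $\rho>0$, depending only on $p$, with the following property. Let $1/(p+1)<\alpha<1$, $0<C<\infty$ and $0<\kappa<1$, and let $P_t\in\cP_1$, $N_t$ and $\sigma$ be as in Lemma \ref{lem:family} for anchors (a). For every $n$ and every measurable, possibly randomized, estimator $T_n$ based on $n$ independent observations, there is a $t$ such that one of the following holds for samples from $P_t$.
\begin{itemize}
\item[(i)] No closed ball of radius $\rho$ contains $T_n$ with probability greater than $1/2$.
\item[(ii)] With probability greater than $1/2$, the fit $\beta=T_n$ violates (\ref{tol}) for the model $N_t$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\rho$ from Lemma \ref{lem:kkm}. Suppose that (i) fails for every $t$, and let $\theta(t)$ be the center of a ball that contains $T_n$ with probability greater than $1/2$ under $P_t$. The product measure $P_t^n$ is continuous in $t$ in total variation. So for $t'$ near $t$, the balls about $\theta(t)$ and $\theta(t')$ both have probability greater than $1/2$ under $P_{t'}$. They intersect, and $\|\theta(t')-\theta(t)\|\le2\rho$. By Lemma \ref{lem:kkm}(i), for some $t$ the whole ball lies in $B(t)$. Now (\ref{miss}) gives (ii).
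\end{proof}

\begin{corollary}\label{cor}
Suppose that $M$ tolerates some $\alpha>1/(p+1)$ and that $M(P)\ne\emptyset$ for $P\in\cP_1$. Suppose also that whenever $P_n\to P$ in total variation within $\cP_1$, every sequence $\beta_n\in M(P_n)$ is bounded and has all its limit points in $M(P)$. Then $M(P)$ has more than one point for some $P\in\cP_1$, and $M$ has no continuous selection on $\cP_1$. This applies to the LMS fits for $p\ge2$, the RD medians for $p\ge3$, and the PRD medians for $p\ge4$.
\end{corollary}

\begin{proof}
A continuous selection would contradict Theorem \ref{thm:bp}(i). If $M$ were single-valued on $\cP_1$, it would be one.

For the three medians, tolerance is Proposition \ref{prop:sets}. It remains to check that each criterion is jointly continuous, and that minimizers exist and stay bounded along convergent sequences. For RD this follows from Lemma \ref{lem:cont} and $H^*<1$.

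For $P\in\cP_1$, the variables $|r(\beta)|$ and $r(\beta)/x\tp v$ have supports $[0,\infty)$ and $\R$, so their medians are unique. Their distributions are weakly continuous in $(\beta,v,P)$. Hence $\Med|r(\beta)|$ and $\UF$ are jointly continuous on $\R^p\times\cP_1$. Both tend to infinity when $P_n\to P$ and $\|\beta_n\|\to\infty$. For LMS this is Lemma \ref{lem:cont}. For PRD, the choice $v=\beta/\|\beta\|$ gives $\UF(\beta)\ge\|\beta\|-\UF(0)$.
\end{proof}

\begin{remarks}\leavevmode

(I) The family in Theorem \ref{thm:sample} does not depend on $n$ or on the estimator. Since $\sigma<\eta$, the radius $\rho$ can be made an arbitrarily large multiple of the error standard deviation.

(II) In simple regression the bound is $1/3$, a level that the RD medians reach. No continuous or equivariant rule on $\cP$ improves on it.

(III) Proposition 4.3 of Z19 asserts uniqueness of the PRD median under several hypotheses, and Remarks 4.1 there state that quantile functionals satisfy them when the relevant distribution functions are not flat. By Corollary \ref{cor}, the resulting uniqueness statement for the median functional fails on $\cP_1$ when $p\ge4$.
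\end{remarks}

\subsection{The price in depth}

For a rule $T$ and $\delta>0$ let
\[
\Lambda_T(\delta)=\sup\{H(T(P);P):\ P\in\cP,\ H^*(P)\le\delta\}.
\]
A rule that always picks a deepest fit has $\Lambda_T(\delta)\le\delta$.

\begin{theorem}\label{thm:depth}
Let $p\ge2$.
\begin{itemize}
\item[(i)] Every continuous rule and every equivariant rule satisfies
\begin{equation}\label{price}
\Lambda_T(\delta)\ \ge\ (p-1)\min\Big\{\delta,\frac1{p+1}\Big\}\qquad\text{for all }\delta>0 .
\end{equation}
For continuous rules, and for equivariant rules when $p$ is odd, this remains true with the supremum restricted to $\cP_1$.
\item[(ii)] There is an equivariant rule for which (\ref{price}) is an equality for all $\delta>0$.
\item[(iii)] For $P\in\cP$, every $\beta$ in the convex hull of the RD medians has $H(\beta;P)\le pH^*(P)$. For every $\varepsilon>0$ there is an equivariant rule, weakly continuous on $\cP$, with $H(T(P);P)\le pH^*(P)+\varepsilon$ for all $P\in\cP$.
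\end{itemize}
\end{theorem}

The upper bounds rest on three lemmas, in which $P\in\cP$ is fixed. The first is a substitute for convexity of the depth regions.

\begin{lemma}\label{lem:sub}
If $\beta\in\conv\{\beta_1,\dots,\beta_l\}$, then $H(\beta)\le\sum_jH(\beta_j)$. If $\beta\in\conv L$ for a set $L\subset\R^p$, then $H(\beta)\le p\sup_LH$.
\end{lemma}

\begin{proof}
Let $g_j=\sgn r(\beta_j)$, let $\bar g$ be their average, and let $q$ of them be positive. If $q=0$ or $q=l$, then $\sgn r(\beta)=\bar g$. Otherwise $|\sgn r(\beta)-\bar g|\le2\max(q,l-q)/l\le2q(l-q)/l$. So almost surely
\[
|\sgn r(\beta)-\bar g|\le\frac2l\sum_{i<j}1\{g_i\ne g_j\}.
\]
By (\ref{mono}), for every $v$,
\[
h(\beta,v)\le\frac1l\sum_jH(\beta_j)+\frac1l\sum_{i<j}\big(H(\beta_i)+H(\beta_j)\big)=\sum_jH(\beta_j).
\]
For the second statement fix $v$. By Lemma \ref{lem:avg}(i), some $\beta-sv$ with $s\ge0$ is a convex combination of at most $p$ points of $L$. By (\ref{mono}) and the first statement, $h(\beta,v)\le h(\beta-sv,v)\le p\sup_LH$.
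\end{proof}

Call a unit vector $v$ \emph{active} at $\beta$ if $h(\beta,v)=H(\beta)$. Let $\cK(\beta)$ be the convex hull of the active vectors, and call $\beta$ \emph{balanced} if $0\in\cK(\beta)$. This property is preserved by the transformations in (\ref{equi}).

\begin{lemma}\label{lem:bal}
A balanced fit satisfies $H(\beta)\le(p-1)\min\{H^*,1/(p+1)\}$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $0$ is a convex combination, with positive weights, of affinely independent active vectors $v_1,\dots,v_l$, where $2\le l\le p+1$. Almost surely the signs of the $x\tp v_i$ are not all equal. Hence $lH(\beta)=\sum_ih(\beta,v_i)\le l-2$, which gives $H(\beta)\le(p-1)/(p+1)$.

Let $\beta'$ be an RD median. We may assume that $d=\beta'-\beta\ne0$. If $l\le p$, keep all $k=l$ vectors. If $l=p+1$, then $0$ is interior to their convex hull, and the ray in direction $-d$ meets a facet. So $-d$ is a nonnegative combination of $k=p$ of them, and we keep those.

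In both cases $2\le k\le p$, and almost surely at least one retained vector has $\sgn(x\tp v_i)=-\sgn(x\tp d)$. Thus $\sum_i\sgn(x\tp v_i)\sgn(x\tp d)\le k-2$, where the sum runs over the retained vectors. By (\ref{wedge}) and (\ref{mono}),
\[
k\big(H(\beta)-H^*\big)\le\sum_i\big(h(\beta,v_i)-h(\beta',v_i)\big)\le2(k-2)P(W)\le(k-2)\big(H(\beta)+H^*\big).
\]
Rearranging gives $H(\beta)\le(k-1)H^*\le(p-1)H^*$.
\end{proof}

\begin{lemma}\label{lem:exist}
There is a balanced fit that is fixed by every transformation in (\ref{equi}) that leaves $P$ unchanged.
\end{lemma}

\begin{proof}
First let $\Gamma$ be any group of orthogonal maps with $h(O\beta,Ov)=h(\beta,v)$ for all $O\in\Gamma$, and let $V$ be its subspace of fixed vectors. We find a balanced fit in $V$. For $\beta\in V$ the set $\cK(\beta)$ is nonempty, compact, convex and $\Gamma$-invariant. Its point of least norm therefore lies in $V$. By Lemma \ref{lem:cont} and Carath\'eodory's theorem, $\beta\mapsto\cK(\beta)\cap V$ has a closed graph.

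We claim that $\cK(\beta)$ contains no positive multiple of $\beta$ when $\|\beta\|$ is large. Write $h(\beta,-\beta)=1-2\varepsilon$, so that $\varepsilon\to0$ as $\|\beta\|\to\infty$. An active $v$ has $h(\beta,v)\ge1-2\varepsilon$. Each of $\sgn(x\tp v)$ and $-\sgn(x\tp\beta)$ thus differs from $\sgn r(\beta)$ with probability at most $\varepsilon$. Any $u\in\cK(\beta)$ is a convex combination of at most $p+1$ active vectors. So $x\tp u$ has the sign of $-x\tp\beta$ with probability at least $1-(p+2)\varepsilon$. This is positive for large $\|\beta\|$, which proves the claim.

Let $V_s$ be the closed ball of radius $s$ about $0$ in $V$. Take $R$ so large that the claim holds for $\|\beta\|=R$, and let $\pi$ be the nearest-point projection onto $V_R$. Kakutani's theorem \cite{K} states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself, with nonempty convex values and closed graph, has a fixed point. Apply it on $V_R\times V_1$ to
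\[
(\beta,u)\mapsto\{\pi(\beta+u)\}\times(\cK(\beta)\cap V).
\]
We obtain $\beta=\pi(\beta+u)$ with $u\in\cK(\beta)$. If $u\ne0$, then $\|\beta\|=R$ and $u$ is a positive multiple of $\beta$, which is excluded. So $\beta$ is balanced.

Taking $\Gamma$ trivial and using Lemma \ref{lem:bal}, we get $H^*<1$. For $H^*<c<1$ the set $\{H\le c\}$ is compact and has nonempty interior. After a transformation as in (\ref{equi}), we may assume that the uniform distribution on this set has mean zero and identity covariance. A transformation that leaves $P$ unchanged acts on $\beta$ by an affine map that preserves this set. That map is therefore linear and orthogonal. Apply the first part to the group of all these maps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
(i) Put $\delta_0=\min\{\delta,1/(p+1)\}$. Choose $0<m<(p+1)\delta_0$, then $\alpha\in(1/(p+1),1)$ and $\varepsilon>0$ with $m\alpha+\varepsilon\le\delta_0$. By (\ref{normal}) we can choose $\nu$ so large that $H(\beta^{(k)};N^\nu)\le\varepsilon$ for all $k$. Given $C$ and $\kappa$, take $P_t$, $N_t$ and $k=k(t)$ from Lemma \ref{lem:family}. By (\ref{contam}), for every $t$,
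\[
H^*(R_t)\le H(\beta^{(k)};R_t)\le m\alpha+\varepsilon\le\delta .
\]
By Lemma \ref{lem:kkm}(ii) there is a $t$ with $\beta:=T(R_t)\in B(t)$. Put $d=\beta^{(k)}-\beta$, which is nonzero by (\ref{miss}). By (\ref{normal}) and (\ref{miss}), $h(\beta,d;N_t)\ge(1-\kappa)\psi(C)$. By (\ref{mono}), $h(\beta,d;N^\nu)\ge h(\beta^{(k)},d;N^\nu)\ge-\varepsilon$. With (\ref{contam}) these give
\[
\Lambda_T(\delta)\ge h(\beta,d;R_t)\ge m\big[(1-\alpha)(1-\kappa)\psi(C)-\alpha\big]-\varepsilon .
\]
Let $C\to\infty$, $\kappa\to0$, $\varepsilon\to0$ and $\alpha\downarrow1/(p+1)$, and then let $m\uparrow(p+1)\delta_0$. The right side tends to $(p-1)\delta_0$.

(ii) The transformations in (\ref{equi}) form a group acting on $\cP$. Choose one distribution in each orbit, assign to it a fit from Lemma \ref{lem:exist}, and extend $T$ to the orbit by (\ref{equi}). This is well defined because the chosen fit is fixed by the stabilizer. Every $T(P)$ is balanced, so Lemma \ref{lem:bal} gives the reverse of (\ref{price}).

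(iii) The first statement is Lemma \ref{lem:sub}. For the second, take $0<\varepsilon'<\min\{\varepsilon/p,\,2/(p+1)\}$ and define $T$ by (\ref{avg}) with $F=H$ and $c=H^*+\varepsilon'$. Since $H^*\le(p-1)/(p+1)$, the function $c$ is bounded away from $1$. Lemma \ref{lem:cont} then gives the boundedness condition of Lemma \ref{lem:avg}(ii) and the continuity of $H^*$. So $T$ is weakly continuous, and it is equivariant because $H$ is invariant. By Lemma \ref{lem:sub}, $H(T(P);P)\le p(H^*(P)+\varepsilon')$.
\end{proof}

\begin{remarks}\leavevmode

(I) Take $\delta=1/(p+1)$. For every continuous or equivariant $T$ and every $\varepsilon>0$ there is a $P\in\cP$ with
\[
\max_\beta\RD(\beta;P)\ge\frac12-\frac1{2(p+1)}\qquad\text{and}\qquad\RD(T(P);P)\le\frac1{p+1}+\varepsilon .
\]
Up to $\varepsilon$, the rule gains nothing there over the depth that is available at every distribution.

(II) For $p=2$, part (ii) gives an equivariant choice of deepest lines on $\cP$. For $p\ge3$, part (i) shows that no equivariant choice of deepest fits exists on $\cP$.

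(III) The rule in (ii) is obtained by a choice on each orbit. We do not claim that it is continuous or measurable. The rule in (iii) is explicit.
\end{remarks}

\section{Concluding remarks}

\textbf{How do these results relate to the classical breakdown points?}

\medskip
The classical values, $1/3$ for the RD median \cite{VR} and $1/2$ for the PRD median \cite{Z18}, concern a fixed design and allow the bias bound to depend on it. The same is true of the high-breakdown functional of Davies (1993) \cite{D93}, which is Lipschitz continuous at models with normal errors. Theorem \ref{thm:bp} places no limit on the classical breakdown point. It concerns guarantees that are uniform over designs, and our test designs are strongly clustered or nearly collinear. Proposition \ref{prop:sets} shows that such designs cause no difficulty when the fit may be chosen freely. The drop from $1/2$ to $1/(p+1)$ is thus due to continuity or equivariance of the choice.

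\medskip
\noindent\textbf{What is not settled here?}

\medskip
For continuous rules we have placed the depth factor only between $p-1$ and $p$. For equivariant rules with even $p$, our lower bounds use a model without an intercept, and we have not determined the exact values on $\cP_1$. Corollary \ref{cor} says nothing about the PRD median for $p=2,3$.

\medskip
\noindent\textbf{Summary and conclusion}

\medskip
Averaging the deepest fits can be very costly, but in high dimension little better is possible. On $\cP$ it multiplies the deficit by at most $p$, while every continuous or equivariant rule loses a factor of at least $p-1$ in the worst case. Changing the depth does not remove the obstacle. If an invariant depth has a unique maximizer at every distribution in $\cP$, its median has design-free breakdown point at most $1/(p+1)$. To go beyond that level one must report a set of fits, or accept a choice that is neither continuous nor equivariant.

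\end{document}
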